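\documentclass[aps,prl,twocolumn,floatfix]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dd}{\mathrm{d}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Optimal Control of Nonreciprocal Brownian Dimers by Completing a Square:
A Short Proof of the Thermodynamic Anomaly}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of Bao's solution of the minimum-work
problem for two overdamped particles with a linear nonreciprocal coupling,
driven by two harmonic traps of unlimited range. Below a critical duration
there is a unique, explicit optimal protocol. Above it the mean work is
unbounded below for every target. The proof rests on one identity, which
writes the work, for durations shorter than one oscillation period, as the
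integral of a square plus a quadratic polynomial in the final mean position.
The Hessian of this polynomial is a fixed symmetric $2\times2$ matrix shifted
by a cotangent of the duration. The sign of its smaller eigenvalue decides
every case, including the critical one, and gives the critical duration in
closed form. No Euler--Lagrange equation or conjugate-point theorem is needed.
\end{abstract}

\maketitle

\noindent\textit{Introduction---}How little work suffices to move a small
system in a given time is a basic question of stochastic thermodynamics
\cite{Seifert,Blaber}. Schmiedl and Seifert answered it for one particle in a
harmonic trap, by expressing the work through the mean path and optimizing the
remaining free parameter last \cite{SS}. Recent studies treat interacting
particles \cite{Monter}, control instabilities at conjugate times
\cite{Meibohm}, and critical periods of Brownian gyrators \cite{Zhao}.

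Bao \cite{Bao} solved the problem for a dimer with linear nonreciprocal forces
and discovered a thermodynamic anomaly: an oscillatory protocol is optimal
below a critical duration $T_c$, and beyond $T_c$ the work has no lower bound.
The argument in that Letter solves the Euler--Lagrange equations, imposes
natural boundary conditions, and locates $T_c$ as the first zero of the
resulting determinant. To pass from a stationary path to a minimum, or to its
absence, one must then know the sign of the second variation on all paths with
a free endpoint. The Letter states this sign, identifies $T_c$ as the first
conjugate time, and refers to a supplement for details. (We have not consulted
the supplement, and our comparison is with the argument in the Letter.)

Here we replace these steps by one identity, checked by expanding a square. It
produces the optimal path, proves global optimality and uniqueness, and
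exhibits the protocols of arbitrarily negative work. The device is classical.
It is Legendre's completion of the square \cite{GF}, with the cotangent weight
used for Wirtinger's inequality by Hardy, Littlewood, and P\'olya \cite{HLP};
see also Lax's proof of the isoperimetric inequality \cite{Lax}. The same
cotangent occurs in the action of a charge in a uniform magnetic field
\cite{FH}. Our contribution is to observe that, in suitable coordinates, this
single scalar weight settles the whole dimer problem.

\noindent\textit{Model---}In the units of Ref.~\cite{Bao}, particles at
$x_1,x_2$ in traps centered at $\lambda_1,\lambda_2$ move according to
\begin{align*}
 \dot x_1&=\lambda_1-x_1+a(x_2-x_1-q_0)+\sqrt2\,\xi_1,\\
 \dot x_2&=\lambda_2-x_2-b(x_2-x_1-q_0)+\sqrt2\,\xi_2,
\end{align*}
with independent white noises $\xi_i$ and rest length $q_0$. Put
$\alpha=(a-b)/2$ and $\rho=1+a+b$. We assume $\rho>0$, which includes the range
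$\rho\ge1$ of Ref.~\cite{Bao}. The traps have center
$Y=(\lambda_1+\lambda_2)/2$ and excess separation $R=\lambda_2-\lambda_1-q_0$.
The corresponding particle means are $y=\avg{x_1+x_2}/2$ and
$s=\avg{x_2-x_1}-q_0$. All four start at zero, and the traps must reach $Y=L$,
$R=M$ at time $T$.

We halve the separations and form the vectors
\begin{equation*}
 z=(y,s/2),\quad u=(Y,R/2),\quad \ell=(L,M/2).
\end{equation*}
The averaged equations, $\dot y=Y-y+\alpha s$ and $\dot s=R-\rho s$, become
\begin{equation}\label{eq:dyn}
 u=\dot z+(G+\alpha J)z,\qquad z(0)=0,
\end{equation}
where
\begin{equation*}
 G=\begin{pmatrix}1&-\alpha\\-\alpha&\rho\end{pmatrix},\qquad
 J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation*}
The matrix $e^{\theta J}$ is the rotation by $\theta$, and the eigenvalues of
$G$ are
\begin{equation*}
 g_\pm=\tfrac12\Big[\rho+1\pm\sqrt{(\rho-1)^2+4\alpha^2}\Big].
\end{equation*}
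A protocol is a piecewise smooth $u$ with $u(0)=0$ and $u(T)=\ell$. It may jump
finitely many times, including at $0$ and $T$, and we identify protocols that
differ at finitely many instants. The mean path $z$ is then continuous, with
bounded derivative.

\noindent\textit{Objective: the mean work---}The quantity to be minimized is
\begin{equation*}
 W=\sum_{i=1}^2\int_0^T\!\dot\lambda_i(\lambda_i-\avg{x_i})\,\dd t
  =2\int_0^T\!\dot u\cdot(u-z)\,\dd t .
\end{equation*}
A jump of $u$ costs the change in trap energy, which is the jump of
$|u|^2-2u\cdot z$. Integration by parts, jumps included, therefore gives
\begin{equation}\label{eq:work}
 W=|\ell|^2-2\ell\cdot z(T)+\int_0^T 2u\cdot\dot z\,\dd t .
\end{equation}

Following Ref.~\cite{Bao}, write $C=\cos\alpha T$, $S=\sin\alpha T$, $Q=1-C$,
$K=2\alpha^2C+\alpha\rho S$, and
\begin{equation*}
 \Delta(T)=2\alpha^2C+\alpha(\rho+1)S+\rho Q .
\end{equation*}
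We prove the main result of that paper in the following form, in which $T_c$
and the exceptional targets are explicit.

\smallskip
\noindent\textbf{Theorem.} \textit{Let $\alpha\ne0$ and $\rho>0$. The first
positive zero of $\Delta$ is}
\begin{equation}\label{eq:Tc}
 T_c=\frac{\pi+2\arctan(g_-/|\alpha|)}{|\alpha|}<\frac{2\pi}{|\alpha|}.
\end{equation}

(i) \textit{For $0<T<T_c$, exactly one protocol minimizes $W$. Its mean
velocity $\dot z$ rotates with angular frequency $|\alpha|$, and its work is}
\begin{equation}\label{eq:Wstar}
 W^*=\frac{K(4L^2+M^2)+(\rho-1)QM^2-4\alpha QLM}{4\Delta}.
\end{equation}

(ii) \textit{For $T=T_c$, $\inf W=-\infty$ unless $2\alpha L+(1-g_-)M=0$. For
these exceptional targets the minimum is attained, and the minimizers form a
one-parameter family.}

(iii) \textit{For $T>T_c$, $\inf W=-\infty$ for every target.}
\smallskip

\noindent\textit{Completing the square---}Let $\tau=2\pi/|\alpha|$ and, for
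$0<t<\tau$,
\begin{equation}\label{eq:c}
 c(t)=\alpha\cot\frac{\alpha t}{2},\quad\text{so that}\quad
 \dot c=-\frac{c^2+\alpha^2}{2}.
\end{equation}
For $\alpha=0$ take $c=2/t$ and $\tau=\infty$. Given any protocol, set
\begin{equation*}
 r=2\dot z-cz+\alpha Jz .
\end{equation*}
Since $z$ and $Jz$ are orthogonal and of equal length, and $G$ is symmetric,
\begin{align*}
 \tfrac12|r|^2&=2\dot z\cdot(\dot z-cz+\alpha Jz)-\dot c\,|z|^2,\\
 \frac{\dd}{\dd t}\big[z\cdot(Gz+cz)\big]
   &=2\dot z\cdot(Gz+cz)+\dot c\,|z|^2 .
\end{align*}
By Eq.~\eqref{eq:dyn}, the right-hand sides add up to $2u\cdot\dot z$, the
integrand of Eq.~\eqref{eq:work}. As $t\to0$ we have $z=O(t)$ and $c=O(1/t)$,
so $r$ stays bounded and the bracket tends to zero. Hence every protocol of
duration $T<\tau$ satisfies
\begin{equation}\label{eq:key}
 \boxed{\;W=F\big(z(T)\big)+\frac12\int_0^T|r|^2\,\dd t\;}
\end{equation}
with
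\begin{equation}\label{eq:F}
 F(p)=|\ell|^2-2\ell\cdot p+p\cdot Hp,\quad H=G+c(T)I .
\end{equation}

For each $p\in\mathbb R^2$, the linear first-order equation $r=0$ has exactly
one solution on $(0,T]$ with $z(T)=p$, namely
\begin{equation}\label{eq:arc}
 z_p(t)=\frac{\sin(\alpha t/2)}{\sin(\alpha T/2)}\,e^{\alpha(T-t)J/2}\,p
\end{equation}
(read $z_p=tp/T$ if $\alpha=0$). This path is smooth on $[0,T]$ and starts at
the origin. It is therefore realized by a protocol: define $u$ by
Eq.~\eqref{eq:dyn} on $(0,T)$ and let it jump at the two ends. By
Eq.~\eqref{eq:key}, this protocol costs $F(p)$, and any other protocol with
$z(T)=p$ costs strictly more.

Thus, \textit{for $T<\tau$, we have $\inf W=\inf F$, and the optimal mean paths
are exactly the paths $z_p$ for which $p$ minimizes $F$}. It remains to
minimize a quadratic polynomial in two variables. When $H$ is positive
definite, the unique minimizer and the minimum are
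\begin{equation}\label{eq:min}
 p^*=H^{-1}\ell,\qquad W^*=\ell\cdot(I-H^{-1})\ell .
\end{equation}

\noindent\textit{Reciprocal dimers---}For $\alpha=0$, the matrix
$H=\operatorname{diag}(1+2/T,\rho+2/T)$ is positive definite at all durations.
There is no anomaly, the optimal mean path is straight, and Eq.~\eqref{eq:min}
gives the known value \cite{Bao}
\begin{equation*}
 W^*=\frac{2L^2}{T+2}+\frac{M^2}{4}\Big(1-\frac{T}{\rho T+2}\Big).
\end{equation*}

\noindent\textit{Nonreciprocal dimers: critical duration and optimal
protocol---}Let $\alpha\ne0$. The smaller eigenvalue of $H$ is
\begin{equation*}
 h(T)=g_-+c(T).
\end{equation*}
It decreases strictly from $+\infty$ to $-\infty$ on $(0,\tau)$, and its only
zero there is the number $T_c$ of Eq.~\eqref{eq:Tc}. With $c=c(T)$, the
half-angle formulas read $Qc=\alpha S$ and $Q(c^2-\alpha^2)=2\alpha^2C$, so
\begin{equation*}
 Q\det H=Q\big[c^2-\alpha^2+(\rho+1)c+\rho\big]=\Delta .
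\end{equation*}
Since $Q>0$ on $(0,\tau)$, $\Delta$ is positive on $(0,T_c)$ and vanishes at
$T_c$, which is thus its first positive zero.

For $T<T_c$, $H$ is positive definite, so $z^*=z_{p^*}$ is the unique optimal
mean path. Inverting $H$ gives
\begin{equation}\label{eq:inv}
 I-H^{-1}=\frac1\Delta
 \begin{pmatrix}K&-\alpha Q\\-\alpha Q&K+(\rho-1)Q\end{pmatrix},
\end{equation}
which turns Eq.~\eqref{eq:min} into Eq.~\eqref{eq:Wstar}. Differentiating
Eq.~\eqref{eq:arc} gives the rotating velocity
\begin{equation}\label{eq:vel}
 \dot z^*(t)=\frac{\alpha}{2\sin(\alpha T/2)}\,e^{\alpha(T/2-t)J}\,p^* .
\end{equation}
This proves (i).

\noindent\textit{Thermodynamic anomaly---}Let $v$ be the unit vector along
$(\alpha,1-g_-)$. Then $Gv=g_-v$, so for $T<\tau$ and real $k$,
\begin{equation}\label{eq:line}
 F(kv)=|\ell|^2-2k\,\ell\cdot v+h(T)\,k^2 .
\end{equation}

At $T=T_c$ we have $h=0$, and Eq.~\eqref{eq:line} is unbounded below unless
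$\ell\cdot v=0$, which is the condition in (ii). If $\ell\cdot v=0$, then
$H\ell=(g_+-g_-)\ell$. As $H$ is positive semidefinite with kernel
$\mathbb Rv$, the minimizers of $F$ are the solutions of $Hp=\ell$, namely the
line $\ell/(g_+-g_-)+\mathbb Rv$. This proves (ii).

For $T_c<T<\tau$ we have $h<0$, and Eq.~\eqref{eq:line} is unbounded below for
every $\ell$. For $T\ge\tau$, choose $T'\in(T_c,\tau)$, keep the traps at rest
until time $T-T'$, and then run a protocol of duration $T'$. Waiting costs
nothing and leaves $z=0$, so again $\inf W=-\infty$. The output power $-W/T$ is
then unbounded as well. This proves (iii) and completes the proof.
\hfill$\square$

\noindent\textit{Discussion---}The proof is short because the symmetric part
$G$ of the force contributes a total derivative to the work. What remains, drag
and the circulating force $\alpha Jz$, is invariant under rotations of the
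$(y,s/2)$ plane, and so is the condition $z(0)=0$. A square completed forward
from the initial time therefore needs only a scalar weight. All anisotropy is
left in the polynomial $F$, and the anomaly sets in when that polynomial stops
being convex.

The End Matter reads off the endpoint jumps and the other explicit formulas of
Ref.~\cite{Bao}, and extends the identity to other initial means and to linear
networks. None of this is needed for the theorem. Reference~\cite{Bao} also
studies modified problems, with a finite trap range or a saturating force, and
their protocol transitions. We do not treat those problems here.

\begin{thebibliography}{99}

\bibitem{Seifert} U. Seifert, Stochastic thermodynamics, fluctuation theorems
and molecular machines, Rep. Prog. Phys. \textbf{75}, 126001 (2012).

\bibitem{Blaber} S. Blaber and D. A. Sivak, Optimal control in stochastic
thermodynamics, J. Phys. Commun. \textbf{7}, 033001 (2023).

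\bibitem{SS} T. Schmiedl and U. Seifert, Optimal finite-time processes in
stochastic thermodynamics, Phys. Rev. Lett. \textbf{98}, 108301 (2007).

\bibitem{Monter} S. Monter, L. T. Stutzer, S. A. M. Loos, and C. Bechinger,
Energy-efficient control of interacting microscopic systems: When longer paths
save energy, arXiv:2603.16205 (2026).

\bibitem{Meibohm} J. Meibohm, S. Monter, C. Bechinger, and S. A. M. Loos,
Equivalence classes of finite-time transitions in optimal control and
non-equilibrium relaxation, arXiv:2609.03862 (2026).

\bibitem{Zhao} P. Zhao and G. Xu, When does a Brownian gyrator have a minimum
cycle period for positive work?, arXiv:2612.36089 (2026).

\bibitem{Bao} R. Bao, Optimal finite-time control of nonreciprocal Brownian
dimers: Thermodynamic anomaly and multiple transitions, arXiv:2607.20420
(2026); revised as Optimal finite-time control of nonreciprocally interacting
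systems: Thermodynamic anomaly and multiple transitions.

\bibitem{GF} I. M. Gelfand and S. V. Fomin, \textit{Calculus of Variations}
(Prentice-Hall, 1963), Chap.~5.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya,
\textit{Inequalities}, 2nd ed. (Cambridge University Press, 1952), Chap.~VII.

\bibitem{Lax} P. D. Lax, A short path to the shortest path, Amer. Math. Monthly
\textbf{102}, 158 (1995).

\bibitem{FH} R. P. Feynman and A. R. Hibbs, \textit{Quantum Mechanics and Path
Integrals} (McGraw-Hill, 1965), Chap.~3.

\end{thebibliography}

\begin{center}{\large\bfseries End Matter}\end{center}

\noindent\textit{Explicit constants and endpoint jumps---}Let $\alpha\ne0$ and
$T<T_c$, and write $c=c(T)$. By Eqs.~\eqref{eq:dyn} and \eqref{eq:vel}, the
initial jump of the optimal protocol is
\begin{equation*}
 (A,B)\equiv u^*(0^+)=\dot z^*(0)=\tfrac12(cI+\alpha J)H^{-1}\ell .
\end{equation*}
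Using Eq.~\eqref{eq:inv}, $Qc=\alpha S$, and $Sc=\alpha(1+C)$, we find
\begin{align*}
 A&=\frac{2KL-\alpha QM}{4\Delta},\\
 B&=\frac{\alpha[(4\alpha S+2\rho Q)L+(2\alpha+S)M]}{4\Delta}.
\end{align*}
Integrating $\dot z^*=e^{-\alpha tJ}\dot z^*(0)$ gives the path in the form of
Ref.~\cite{Bao},
\begin{align*}
 \alpha y^*(t)&=A\sin\alpha t+B(1-\cos\alpha t),\\
 \alpha s^*(t)/2&=A(\cos\alpha t-1)+B\sin\alpha t .
\end{align*}
The controls on $(0,T)$ are $Y^*=\dot y^*+y^*-\alpha s^*$ and
$R^*=\dot s^*+\rho s^*$. Since $\ell=Hp^*$ and $r(T)=0$, the final jump is
\begin{equation*}
 \ell-u^*(T^-)=(cI-\alpha J)p^*-\dot z^*(T)=\dot z^*(T).
\end{equation*}
It is the initial jump rotated by $-\alpha T$.

\noindent\textit{Dependence on duration and coupling---}By Eq.~\eqref{eq:c},
$h(T)\sim\frac12(g_-^2+\alpha^2)(T_c-T)$ as $T\to T_c^-$. The component of
$p^*$ along $v$ is $\ell\cdot v/h$, and the orthogonal component stays bounded.
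Hence the length of each jump and $-W^*$ diverge as $(T_c-T)^{-1}$ if
$\ell\cdot v\ne0$, and stay bounded otherwise.

By Eq.~\eqref{eq:Tc}, $T_c\le\pi/|\alpha|$ if and only if $g_-\le0$. Since
$g_+>0$ and $g_+g_-=\rho-\alpha^2$, this happens exactly when
$|\alpha|\ge\sqrt\rho$.

For $M=0$ and $T<T_c$, Eq.~\eqref{eq:min} reads
\begin{equation*}
 W^*=L^2-L^2\Big[1+c-\frac{\alpha^2}{\rho+c}\Big]^{-1}.
\end{equation*}
Both $\rho+c$ and the bracket are positive, because $H$ is positive definite.
At fixed $T$ and $\rho$, both $c$ and $g_-$ decrease with $|\alpha|$, so the
couplings with $T<T_c$ form an interval around zero. On that interval the
bracket decreases with $|\alpha|$. Thus $W^*$ is nonincreasing in $|\alpha|$
and is at most its reciprocal value $2L^2/(T+2)$.

\noindent\textit{Other initial means---}Suppose $z(0)=z_0$, and put
$u_0=(G+\alpha J)z_0$. Equation~\eqref{eq:work} still holds, and the pair
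$(u-u_0,z-z_0)$ obeys Eq.~\eqref{eq:dyn}. Completing the square for this pair
replaces $F$, as a function of $p=z(T)-z_0$, by
\begin{equation*}
 |\ell|^2-2\ell\cdot z_0-2(\ell-u_0)\cdot p+p\cdot Hp .
\end{equation*}
The matrix $H$ is unchanged. For $T<T_c$ the unique optimal mean path is
therefore $z_0+z_p$ with $p=H^{-1}(\ell-u_0)$.

\noindent\textit{Linear networks---}The revised version of Ref.~\cite{Bao}
notes that slow loops produce the anomaly in any nonreciprocal linear network.
The identity above gives the exact threshold. Consider $n$ linearly coupled
coordinates with unit friction, each in its own movable trap of unit stiffness,
whose means are initially stationary at the trap centers. Let $z$ and $u$ be
the displacements of the means and of the traps, divided by $\sqrt2$. Then
Eq.~\eqref{eq:work} holds with $u=\dot z+(G+\Omega)z$, where $G$ is symmetric
and $\Omega$ is antisymmetric. Assume $\Omega\ne0$.

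In a suitable orthonormal basis, $\Omega$ consists of blocks $\alpha_jJ$ with
$\alpha_j\ne0$, and zeros. Let $D(t)$ act as $\alpha_j\cot(\alpha_jt/2)$ on the
$j$th plane and as $2/t$ on the kernel of $\Omega$. Expanding the square block
by block gives Eq.~\eqref{eq:key} for $T<\tau=2\pi/\max_j|\alpha_j|$, with
\begin{equation*}
 r=2\dot z-Dz+\Omega z,\qquad H=G+D(T).
\end{equation*}
Equation~\eqref{eq:arc} solves $r=0$ in each block. Every diagonal entry of
$D(T)$ decreases strictly from $+\infty$, and at least one tends to $-\infty$
as $T\to\tau$. The least eigenvalue of $H$ therefore decreases strictly and has
a unique zero $T_c\in(0,\tau)$. For $T<T_c$ the optimum is unique and is given
by Eq.~\eqref{eq:min}. At $T_c$ the work is bounded below exactly when $\ell$
is orthogonal to the kernel of $H$. For $T>T_c$ it is unbounded below, by the
proof of (iii).

\end{document}
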